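# CONDITION NUMBER BOUNDS ON THE RANK OF SOLUTIONS OF A SEMI-DEFINITE CONIC LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the rank of a solution of the system

$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\qquad x\in S^{k\times k}_+$$

can be made in terms of Renegar's condition number $\mathcal C(d)$ of the data $d=(A,b)$. Here $x$ is measured in the trace norm, and $C_Y$ is any closed convex cone in a Euclidean space of dimension $m$. We prove that a feasible system with $\mathcal C(d)<\infty$ has an exact solution of rank $O(\mathcal C(d)^2\ln(2m))$, whatever the value of $k$. For equations with a bounded condition number, this replaces the Barvinok–Pataki bound $\sqrt{2m}$ by a logarithm.

The logarithm is necessary. For $\kappa>1$ and $m\ge e^2\kappa^4$, we construct a feasible system of at most $m$ equations with $\mathcal C(d)\le\kappa$ whose solutions all have rank at least $(\kappa^2-1)\ln m/(4\ln(e\kappa^2))$. We also show that, over feasible systems of all dimensions with $\mathcal C(d)\le\kappa$, the worst-case relative residual of the best positive semi-definite matrix of rank at most $r$ is exactly $(1-\kappa^{-2})^{r/2}$.

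**AMS Subject Classification:** 90C22, 90C60, 15A03

**Keywords:** Semi-definite Programming, Conditioning, Low-Rank Solutions

## 1 Introduction

This paper concerns the rank of the solutions of the conic linear system

$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\qquad x\in S^{k\times k}_+. \tag{1}$$

Here $S^{k\times k}_+$ is the positive semi-definite cone in the space $S^{k\times k}$ of real symmetric matrices, and $C_Y$ is a closed convex cone in an $m$-dimensional Euclidean space $Y$. The data $d=(A,b)$ consist of a linear operator $A:S^{k\times k}\to Y$ and a vector $b\in Y$.

We give $S^{k\times k}$ the trace norm and put $\|d\|=\max\{\|A\|,\|b\|\}$. For a feasible instance, the distance to ill-posedness and the condition number of Renegar [16] are

$$\rho(d)=\inf\{\|\Delta d\| \mid (\mathrm{FP}_{d+\Delta d})\text{ is infeasible}\},\qquad \mathcal C(d)=\frac{\|d\|}{\rho(d)}.$$

A matrix $x\succeq0$ is an $\epsilon$-solution if its residual $\operatorname{dist}(b-Ax,C_Y)$ is at most $\epsilon$.

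Two lines of research lead to our question. The first is the work of Epelman and Freund [7] on a generalization of von Neumann's algorithm. By Theorem 6.3 of [7], their algorithm CLS reaches an $\epsilon$-solution of a feasible instance, for $\epsilon\le\|b\|/2$, in

$$O\left(\mathcal C(d)^2\ln\frac{\mathcal C(d)\|b\|}{\epsilon}\right) \tag{2}$$

iterations. On the semi-definite cone, each iteration computes one eigenvector and raises the rank of the iterate by at most one. So (2) is also a bound on rank, and it involves neither $k$ nor $m$.

This bound diverges as $\epsilon\to0$. Dantzig's device for obtaining exact solutions [5] combines a number of runs that grows with the dimension, and the exact solutions computed in [8] lie in the interior of the cone. We therefore ask:

*Does the condition number bound the rank of an exact solution?*

The second line of research is rank reduction in semi-definite programming.

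- Barvinok [2] and Pataki [15] showed that a feasible system of $m$ equations has a solution of rank $r$ with $r(r+1)/2\le m$.
- Much smaller ranks are available for approximate solutions. Examples are the conditional gradient method of Hazan [12] and, for positive semi-definite constraint matrices, the random projections of So, Ye, and Zhang [17]. These bounds grow polynomially in $1/\epsilon$.
- Barvinok and Rudelson [3] give a sufficient condition for an exact solution of rank one. It is a spectral condition on the span of the constraint matrices, and it holds for random equations when $m$ is at most a small multiple of $\sqrt k$.

We know of no earlier bound on the rank of exact solutions in terms of $\mathcal C(d)$.

The answer is that the condition number alone does not bound the rank, but it does so up to a single logarithm of $m$. Theorem 5.1, the main result, states that every feasible instance with $\rho(d)>0$ has an exact solution of rank

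$$O\left(\mathcal C(d)^2\ln(2m)\right)$$

and of trace at most $10\|b\|/\rho(d)$. Theorem 3.2 shows that, for each fixed bound $\kappa>1$ on the condition number, rank of order $\ln m$ can be necessary. When $\kappa$ also grows, and $m\ge e^2\kappa^4$, the two bounds differ by a factor $O(\ln\kappa)$, which we have not removed. For approximate solutions in unrestricted dimensions, Theorem 3.1 gives the exact trade-off between rank and residual.

The paper is organized as follows. Section 2 states the assumptions and homogenizes the system. Section 3 treats approximate solutions and gives the example behind both lower bounds. Section 4 is the technical core. It constructs a matrix $U$ with few columns at which a well-conditioned quadratic map has a surjective derivative, with a polynomially bounded right inverse. Section 5 uses $U$ to turn an approximate solution into an exact one. Section 6 discusses the results and their limits.

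## 2 Preliminaries, Assumptions, and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or linear map. The trace norm is $\|\cdot\|_1$ and the Frobenius norm is $\|\cdot\|_F$. Real adjoints are denoted by $t$ and complex adjoints by $*$. The dual cone of $C_Y$ is $C_Y^*$. The Euclidean projection $\Pr[\cdot]$ onto $C_Y$ satisfies $\Pr[y]-y\in C_Y^*$.

**Assumption 1** *$(\mathrm{FP}_d)$ is feasible and $\rho(d)>0$.*

**Assumption 2** *$b\notin C_Y$.*

If Assumption 2 fails, then $x=0$ is a solution of rank zero. When it holds, the instance $(0,b)$ is infeasible, so $\mathcal C(d)\ge1$. Positive scaling of $d$ changes neither the solutions nor $\mathcal C(d)$. In the proofs we therefore take

$$\|d\|=1,\qquad \rho=\rho(d)=1/\mathcal C(d).$$

As in [7], we homogenize the right-hand side. For $z\in S^{(k+1)\times(k+1)}$ with leading $k\times k$ block $x$ and last diagonal entry $\mu$, define

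$$Mz=Ax-\mu b .$$

Then $M^ts=\operatorname{diag}(A^ts,\,-b^ts)$, so $\|M^ts\|\le\|s\|$ and $\|Mz\|\le\|z\|_1$.

**Remark 2.1** *Let $z\succeq0$ and $y\in C_Y$. Then $\hat x=x/(1+\mu)$ is positive semi-definite, and its rank and trace are at most those of $z$. Its residual is at most $\|b-Mz-y\|$, because*

$$b-A\hat x-\frac{y}{1+\mu}=\frac{b-Mz-y}{1+\mu}.$$

The next proposition is a special case of the characterizations of $\rho(d)$ by Freund and Vera [10]. We include the short proof.

**Proposition 2.1** *Every unit vector $s\in C_Y^*$ satisfies $\lambda_{\min}(M^ts)\le-\rho$. Moreover, the set*

$$\mathcal H=\{Mz+y\mid z\succeq0,\ \operatorname{tr}z=1,\ y\in C_Y\}$$

*contains the ball of radius $\rho$ about the origin.*

**Proof:** If the first assertion fails, then $M^ts+\theta I\succ0$ for some $\theta\in[0,\rho)$. Put $A'x=Ax+\theta(\operatorname{tr}x)s$ and $b'=b-\theta s$. Then $s^t(b'-A'x)<0$ for all $x\succeq0$. So $(A',b')$ is an infeasible instance at distance $\theta<\rho$ from $d$, a contradiction.

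The set $\mathcal H$ is closed and convex. If $g\notin\mathcal H$, some unit vector $s$ satisfies $s^tg<\inf_{h\in\mathcal H}s^th$. Since the infimum is finite, $s\in C_Y^*$ and the infimum equals $\lambda_{\min}(M^ts)\le-\rho$. Hence $\|g\|>\rho$. ∎

## 3 The Rank of Approximate Solutions, and a Worst-Case Example

### 3.1 An Elementary Algorithm

The following algorithm is a conic form of the generalized von Neumann algorithm of [7], with the normalization constraint dropped. It can also be viewed as matching pursuit [14] with nonnegative steps, and its analysis is the usual one for such methods.

**Algorithm RANK-ONE**

- *Data:* $(M,g,\rho)$, where $g\in Y$.
- *Initialization:* $z^0=0$.
- *Iteration $j$, $j\ge0$:*

  **Step 1** Compute $y^j=\Pr[g-Mz^j]$ and $v^j=g-Mz^j-y^j$. If $v^j=0$, stop.

  **Step 2** Compute a unit eigenvector $u$ for the largest eigenvalue of $M^tv^j$.

  **Step 3** Set $z^{j+1}=z^j+\rho\|v^j\|\,uu^t$.

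**Lemma 3.1** *For every $g\in Y$ and every integer $r\ge1$, there exist $z\succeq0$ and $y\in C_Y$ with*

$$\operatorname{rank}z\le r,\qquad \operatorname{tr}z\le 2\|g\|/\rho,\qquad \|g-Mz-y\|\le(1-\rho^2)^{r/2}\|g\|.$$

**Proof:** Since $-v^j\in C_Y^*$, Proposition 2.1 gives $(v^j)^tM(uu^t)\ge\rho\|v^j\|$. Also $\|M(uu^t)\|\le1$. Therefore

$$\|v^{j+1}\|^2\le\big\|v^j-\rho\|v^j\|M(uu^t)\big\|^2\le(1-\rho^2)\|v^j\|^2 .$$

We have $\|v^0\|\le\|g\|$, so every iterate has trace at most $\rho\|g\|\sum_{j\ge0}(1-\rho^2/2)^j=2\|g\|/\rho$. Take $(z^r,y^r)$, or the last iterate if the algorithm stops sooner. ∎

### 3.2 An Example from Exterior Algebra

Exterior multiplication is a standard source of spaces of matrices with deficient rank; see Derksen and Makam [6]. We use it because it is also well conditioned.

**Lemma 3.2** *Let $1\le p\le n$ be integers. There is a feasible instance with $C_Y=\{0\}$, $\dim Y=\binom{2n}{2p}$, $\|b\|=1$ and $\mathcal C(d)^2\le n/p$ that has the following property. If $0\le r\le n-p$, then every $x\succeq0$ of rank at most $r$ satisfies*

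$$\|b-Ax\|^2\ \ge\ \binom{n-r}{p}\Big/\binom np\ =\ \prod_{j=0}^{r-1}\left(1-\frac p{n-j}\right)>0. \tag{3}$$

**Proof:** Let $\Lambda^j$ be the $j$th exterior power of $R^{2n}$, with its usual orthonormal basis $\{e_I : |I|=j\}$. Take $Y=\Lambda^{2p}$ and $R^k=R^{2n}\oplus\Lambda^{2p-1}$. Let $A$ be the linear operator determined by

$$A(\xi\xi^t)=2\,u\wedge w\qquad\text{for }\xi=(u,w).$$

Since $2\|u\wedge w\|\le2\|u\|\|w\|\le\|\xi\|^2$, we have $\|A\|\le1$.

We first bound the condition number. Let $s=\sum_Is_Ie_I$ be a unit vector of $Y$. As $\sum_{j=1}^{2n}\sum_{I\ni j}s_I^2=2p$, there is an index $j$ for which

$$\sum_{I\ni j}s_Ie_I=\tau\,e_j\wedge w,\qquad \tau\ge\sqrt{p/n},$$

where $w$ is a unit vector not involving $e_j$. The unit vector $\xi=(e_j,w)/\sqrt2$ satisfies $s^tA(\xi\xi^t)=\tau$.

It follows that, whenever $\|A'-A\|<\sqrt{p/n}$, every nonzero linear functional is positive somewhere on the convex cone $A'(S^{k\times k}_+)$. That cone must then be all of $Y$. Thus for every unit vector $b$ the instance is feasible and $\mathcal C(d)\le\sqrt{n/p}$.

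We now choose $b$. Identify $R^{2n}$ with $\mathbb C^n$. For a unitary basis $f_1,\dots,f_n$, put $\omega_j=f_j\wedge(if_j)$, where the exterior product is over the reals. The sum $\omega=\sum_j\omega_j$ is the standard symplectic form and does not depend on the basis. Let

$$b=\binom np^{-1/2}\frac{\omega^{\wedge p}}{p!}=\binom np^{-1/2}\sum_{I\subset\{1,\dots,n\},\ |I|=p}\ \bigwedge_{j\in I}\omega_j .$$

The terms of the sum are orthonormal, so $\|b\|=1$.

If $x\succeq0$ has rank at most $r$, then $Ax=2\sum_{j=1}^ru_j\wedge w_j$. Choose the unitary basis so that $u_1,\dots,u_r$ lie in the complex span of $f_1,\dots,f_r$. The $\binom{n-r}p$ terms of $b$ with $I\cap\{1,\dots,r\}=\emptyset$ are then orthogonal to $Ax$. This gives (3). ∎

The two lemmas together determine the trade-off between rank and residual.

**Theorem 3.1** *Let $\kappa>1$ and let $r\ge1$ be an integer. Then*

$$\sup\ \ \inf_{x\succeq0,\ \operatorname{rank}x\le r}\ \frac{\operatorname{dist}(b-Ax,C_Y)}{\|b\|}\ =\ \left(1-\frac1{\kappa^2}\right)^{r/2},$$

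*where the supremum is over all $k$, $m$, $C_Y$ and $d$ satisfying Assumptions 1 and 2 and $\mathcal C(d)\le\kappa$. The supremum is unchanged if we require $C_Y=\{0\}$.*

**Proof:** For the upper bound, apply Lemma 3.1 with $g=b$, and then Remark 2.1. For the lower bound, apply Lemma 3.2 with $n=\lfloor\kappa^2p\rfloor$ and let $p\to\infty$ in (3). ∎

The same example limits what is possible for exact solutions.

**Theorem 3.2** *Let $\kappa>1$ and $m\ge e^2\kappa^4$. There is a feasible instance with $C_Y=\{0\}$, $\dim Y\le m$ and $\mathcal C(d)\le\kappa$ in which every solution has rank at least*

$$\frac{(\kappa^2-1)\ln m}{4\ln(e\kappa^2)} .$$

**Proof:** Put $a=\ln m/(2\ln(e\kappa^2))\ge1$. Apply Lemma 3.2 with $p=\lfloor a\rfloor\ge a/2$ and $n=\lfloor\kappa^2p\rfloor$. Then $\dim Y\le(e\kappa^2)^{2p}\le m$. By (3), every solution has rank at least $n-p+1>(\kappa^2-1)p$. ∎

## 4 Properties of a Nearly Euclidean Space of Symmetric Matrices

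In this section $S$ and $W$ are Euclidean spaces, and $T$ is a linear map from $S$ to the symmetric operators on $W$ with $\|T(s)\|\le\|s\|$. Suppose that also $\|T(s)\|\ge\gamma\|s\|$. We seek a matrix $U$ with few columns such that $\|T(s)U\|_F$ is not too small for any unit vector $s$.

The motivation is an observation of Flanders [9], which is also a basic tool in the study of locally linearly dependent operators [4]. If a matrix has maximal rank in a linear space of matrices, then every member of the space maps its kernel into its range. For us this means that the operators $T(s)$ which annihilate a generic $U$ are supported on a small subspace of $W$. A small subspace can carry only a low-dimensional family on which the operator norm is nearly Euclidean, and so the argument can be repeated.

We need a quantitative version in which the scale loses only a constant factor at each repetition. Lemma 4.1 provides the dimension bound, and Lemmas 4.2 and 4.3 provide the small subspace.

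### 4.1 A Dimension Bound

The Gaussian estimate (4) below goes back to Latała [13]. Its present form and its proof are those of Aden-Ali [1, Theorem 1.2].

**Lemma 4.1** *Suppose that $\|T(s)\|\ge\gamma\|s\|$ on $S$, where $\gamma>0$. Let $s_1,\dots,s_D$ be an orthonormal basis of $S$, and let $V=\sum_iT(s_i)^2$. Then*

$$D\le\frac8{\gamma^2}\left(\|V\|+\sqrt{\operatorname{tr}V}\right).$$

**Proof:** We may assume $D\ge1$. Put $\alpha=\sqrt{\operatorname{tr}V}>0$, and let $g$ be a standard Gaussian vector in $S$. For $\xi,\eta\in W$ and a parameter $\lambda>0$, define

$$\psi(\xi,\eta)=\sum_i(\xi^tT(s_i)\eta)^2,\qquad \varphi_g(\xi,\eta)=\lambda\,\xi^tT(g)\eta-\tfrac12\lambda^2\psi(\xi,\eta).$$

Then $E_g\,e^{\varphi_g(\xi,\eta)}=1$. Also $\psi\le1$ on pairs of unit vectors, because $\|T(s)\|\le\|s\|$.

Let $\pi$ be the centered Gaussian measure on $W\times W$ with covariance $I/\alpha$. Let $\pi'$ be its translate by a pair $(u,v)$ of unit vectors. The relative entropy of $\pi'$ with respect to $\pi$ is $\alpha$, and

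$$E_{\pi'}\psi=\psi(u,v)+\frac{u^tVu+v^tVv}\alpha+\frac{\operatorname{tr}V}{\alpha^2}\le2+\frac{2\|V\|}\alpha .$$

The Gibbs variational inequality $E_{\pi'}\varphi_g\le\alpha+\ln E_\pi e^{\varphi_g}$ now gives

$$\lambda\,u^tT(g)v\le\alpha+\lambda^2\left(1+\|V\|/\alpha\right)+\ln E_\pi e^{\varphi_g}.$$

Maximize over $u,v$ and take the expectation over $g$. The last term has nonpositive expectation by Jensen's inequality. Optimizing over $\lambda$ yields

$$E\|T(g)\|\le2\sqrt{\alpha+\|V\|}. \tag{4}$$

On the other hand, $E\|T(g)\|\ge\gamma E\|g\|\ge\gamma\sqrt{D/2}$. ∎

### 4.2 Compression to a Smaller Subspace

For $u\in W$, define $B(u):S\to W$ by $B(u)s=T(s)u$, so that $\|B(u)\|\le\|u\|$. For a positive definite operator $G$ on $S$, let $\nu(G,\theta)$ be the number of its eigenvalues that are at most $\theta$. Let $E_G$ denote expectation over a centered Gaussian vector $g\in S$ with covariance $G^{-1}$.

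**Lemma 4.2** *Let $G\succ0$ and $\theta>0$, and let $q\ge1$ be an integer. Let $w>0$ satisfy $w\ge\min\{\dim S,\dim W\}$. Then there are vectors $a_1,\dots,a_{2q}\in W$ and a subspace $W'\subset W$, with orthogonal projection $P'$, such that the following hold for $G'=G+\sum_jB(a_j)^tB(a_j)$:*

*(i) $\sum_j\|a_j\|^2\le q\theta/4$;*

*(ii) $\dim W'\le8\nu(G,\theta)/q$;*

*(iii) $E_{G'}\|(I-P')T(g)u\|^2\le(16w/\theta)\|u\|^2$ for all $u\in W$.*

**Proof:** Complexify $S$ and $W$, and extend $B(\cdot)$ complex-linearly. Separating real and imaginary parts shows that $\|B(u)\|^2\le2\|u\|^2$ for complex $u$. Put $\lambda=8w/\theta$, and choose complex vectors $u_1,\dots,u_q$ that maximize

$$F=\ln\det\Big(G+\sum_jB(u_j)^*B(u_j)\Big)-\lambda\sum_j\|u_j\|^2 .$$

A maximizer exists because the first term grows only logarithmically. At the maximizer, write

$$B_j=B(u_j),\qquad H=G+\sum_jB_j^*B_j,\qquad K_j=B_jH^{-1}B_j^* .$$

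Then $0\preceq K_j\preceq I$ and $\operatorname{rank}K_j\le w$.

*First-order condition.* Stationarity under rescaling of $u_j$ gives $\lambda\|u_j\|^2=\operatorname{tr}K_j\le w$. Hence

$$\|u_j\|^2\le\theta/8,\qquad\|B_j\|^2\le\theta/4. \tag{5}$$

Let the vectors $a_1,\dots,a_{2q}$ be $\sqrt2\operatorname{Re}u_j$ and $\sqrt2\operatorname{Im}u_j$ for $j=1,\dots,q$. Then (i) follows from (5). Moreover,

$$G'=H+\overline{(H-G)}\succeq H .$$

*Second-order condition.* Fix $j$ and $u\in W$, and write $B=B(u)$. Replacing $u_j$ by $u_j+\zeta u$, with $\zeta\in\mathbb C$, changes $H$ to

$$H+\zeta B_j^*B+\bar\zeta B^*B_j+|\zeta|^2B^*B .$$

At a maximum we have $\partial_\zeta\partial_{\bar\zeta}F\le0$. This reads

$$\operatorname{tr}(H^{-1}B^*B)-\operatorname{tr}(H^{-1}B_j^*BH^{-1}B^*B_j)\le\lambda\|u\|^2,$$

or equivalently

$$\operatorname{tr}\big((I-K_j)BH^{-1}B^*\big)\le\lambda\|u\|^2. \tag{6}$$

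*Choice of $W'$.* Let $\Pi$ be the spectral projection of $H$ for the eigenvalues that are at most $\theta$. Since $H\succeq G$, its rank is at most $\nu=\nu(G,\theta)$. Put $L_j=B_j\Pi H^{-1}B_j^*\succeq0$. From $H^{-1}\preceq\Pi H^{-1}+I/\theta$ and (5), we obtain $K_j\preceq L_j+\frac14I$. Also

$$\sum_j\operatorname{tr}L_j=\operatorname{tr}\big(\Pi H^{-1}(H-G)\big)\le\nu .$$

Fix $j$ with $\operatorname{tr}L_j\le\nu/q$. Then $L_j$ has at most $4\nu/q$ eigenvalues above $\frac14$, so $K_j$ has at most $4\nu/q$ eigenvalues above $\frac12$. Let $W'$ be spanned by the real and imaginary parts of the corresponding eigenvectors of $K_j$. This proves (ii).

The complexification of $W'$ contains those eigenvectors, so $I-P'\preceq2(I-K_j)$. Using $(G')^{-1}\preceq H^{-1}$ and (6), we conclude that

$$E_{G'}\|(I-P')T(g)u\|^2=\operatorname{tr}\big((I-P')B(G')^{-1}B^*\big)\le2\lambda\|u\|^2 .$$

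This is (iii). ∎

Property (iii) controls $T(g)$ on one side only. A slightly larger subspace controls both sides.

**Lemma 4.3** *In Lemma 4.2, suppose that $\dim W\le w$. Then there is a subspace $W''\subset W$, with orthogonal projection $P''$, such that $R(s)=T(s)-P''T(s)P''$ satisfies*

$$E_{G'}R(g)^2\preceq\frac{80w}\theta I,\qquad\text{and}\qquad \dim W''\le\frac{8\nu(G,\theta)}q+\frac w4 .$$

**Proof:** Let $Q=(I-P')\,E_{G'}[T(g)^2]\,(I-P')$. Summing (iii) over an orthonormal basis of $W$ gives $\operatorname{tr}Q\le16w^2/\theta$. So $Q$ has at most $w/4$ eigenvalues above $64w/\theta$. Form $W''$ by adding their eigenvectors to $W'$.

For $u\in W$, put $v=(I-P'')u$. Then

$$R(g)u=(I-P'')T(g)u+P''T(g)v,$$

and the two terms are orthogonal. By (iii), the first has mean square at most $(16w/\theta)\|u\|^2$. The second has mean square at most $v^tQv\le(64w/\theta)\|u\|^2$. ∎

### 4.3 Repeated Compression

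**Theorem 4.1** *Let $m\ge1$ and $0<\gamma\le1$. Suppose that $\dim S\le m$, $W=R^k$, and*

$$\gamma\|s\|\le\|T(s)\|\le\|s\|\qquad\text{for all }s\in S.$$

*Then there is a real matrix $U$ with $k$ rows, at most $10^5\gamma^{-2}\log_2(2m)$ columns, and $\|U\|_F\le1$, such that*

$$\|T(s)U\|_F^2\ge\sigma\|s\|^2\quad\text{for all }s\in S,\qquad\text{where }\ \sigma=\left(\frac{\gamma^2}{5760\,m}\right)^5 .$$

**Proof:** Set

$$\Gamma=1440/\gamma^2,\qquad q=\lceil32\Gamma\rceil,\qquad w_j=m2^{-j},\qquad\theta_j=16^{-j}.$$

Let $J$ be the least integer with $\Gamma w_J<1$, so that $2^J\le2\Gamma m$. We construct subspaces $W_0\supset\dots\supset W_J$ with $\dim W_j\le w_j$, and operators $G_0\preceq\dots\preceq G_J$ on $S$. Write $P_j$ for the orthogonal projection onto $W_j$, and put

$$T_j(s)=P_jT(s)P_j,\qquad R_j=T_j-T_{j+1}.$$

The construction will ensure that

$$E_{G_{j+1}}R_j(g)^2\preceq\frac{80w_j}{\theta_j}P_j\qquad(0\le j<J). \tag{7}$$

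*Initialization.* This step removes the dependence on $k$. Apply Lemma 4.2 to $T$ with $G=\frac12\theta_JI$, $w=m$, $\theta=256m/\gamma^2$, and $8$ in place of $q$. Call the resulting operator and subspace $G_0$ and $W_0$. Then $\dim W_0\le m$.

Property (iii) states that $\|(I-P_0)B(u)G_0^{-1/2}\|_F\le\gamma\|u\|/4$ for all $u$. Hence $\|(I-P_0)T(s)\|\le\frac\gamma4(s^tG_0s)^{1/2}$. Since $T-T_0=(I-P_0)T+P_0T(I-P_0)$, it follows that

$$\|T_0(s)\|\ge\tfrac\gamma2\|s\|\qquad\text{whenever }s^tG_0s\le\|s\|^2. \tag{8}$$

*Counting small eigenvalues.* Suppose that $W_0,\dots,W_\ell$ and $G_0,\dots,G_\ell$ have been constructed, with (7) valid for $j<\ell$. We claim that

$$\nu(G_\ell,\theta_\ell)\le\Gamma w_\ell. \tag{9}$$

Let $s_1,\dots,s_D$ be orthonormal eigenvectors of $G_\ell$ for its $D=\nu(G_\ell,\theta_\ell)$ smallest eigenvalues. For $j<\ell$,

$$\sum_is_is_i^t\preceq\theta_\ell G_\ell^{-1}\preceq\theta_\ell G_{j+1}^{-1}.$$

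For each fixed $u$, the function $s\mapsto\|R_j(s)u\|^2$ is a positive semi-definite quadratic form. Therefore (7) gives

$$\sum_iR_j(s_i)^2\preceq80\,w_\ell\,8^{-(\ell-j)}P_j,\qquad \operatorname{tr}\sum_iR_j(s_i)^2\le80\,w_\ell^2\,4^{-(\ell-j)}. \tag{10}$$

In other words, the errors from earlier compressions decay geometrically on the directions that remain.

Next, $\sum_i(f^tT(s_i)u)^2\le1$ for all unit vectors $f$ and $u$. Summing over $f$ in an orthonormal basis of $W_\ell$ gives

$$\sum_iT_\ell(s_i)^2\preceq w_\ell P_\ell,\qquad\operatorname{tr}\sum_iT_\ell(s_i)^2\le w_\ell^2. \tag{11}$$

Let $V=\sum_iT_0(s_i)^2$. The numbers $\|V\|^{1/2}$ and $(\operatorname{tr}V)^{1/2}$ are the operator and Frobenius norms of the matrix obtained by stacking $T_0(s_1),\dots,T_0(s_D)$. Since $T_0=T_\ell+\sum_{j<\ell}R_j$, the triangle inequality with (10) and (11) yields

$$\|V\|\le\left(1+\frac{\sqrt{80}}{\sqrt8-1}\right)^2w_\ell\le35w_\ell,\qquad\sqrt{\operatorname{tr}V}\le(1+\sqrt{80})w_\ell\le10w_\ell .$$

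On the span of the $s_i$ we have $s^tG_0s\le s^tG_\ell s\le\|s\|^2$. By (8), Lemma 4.1 applies to $T_0$ on this span, with $\gamma/2$ in place of $\gamma$. It gives $D\le32\gamma^{-2}\cdot45w_\ell=\Gamma w_\ell$, which is (9).

*Inductive step.* If $\ell<J$, apply Lemmas 4.2 and 4.3 to $T_\ell$, acting on $W_\ell$, with parameters $(G_\ell,\theta_\ell,q,w_\ell)$. Set $G_{\ell+1}=G'$ and $W_{\ell+1}=W''$. Then (7) holds for $j=\ell$. By (9),

$$\dim W_{\ell+1}\le\frac{8\Gamma w_\ell}q+\frac{w_\ell}4\le w_{\ell+1}.$$

*Conclusion.* Let the columns of $U_0$ be all the vectors supplied by Lemma 4.2. We omit those from steps with $\ell>\log_2m$, where $W_\ell=\{0\}$ and the vectors vanish. The number of columns is at most

$$16+2q\log_2(2m)\le10^5\gamma^{-2}\log_2(2m).$$

By property (i),

$$\|U_0\|_F^2\le\frac{512m}{\gamma^2}+\frac q4\sum_{\ell\ge0}\theta_\ell\le12\Gamma m .$$

Inequality (9) with $\ell=J$ shows that $G_J\succ\theta_JI$. Also $\|T_\ell(s)a\|\le\|T(s)a\|$ for $a\in W_\ell$. Therefore

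$$\|T(s)U_0\|_F^2\ \ge\ s^t\left(G_J-\tfrac12\theta_JI\right)s\ \ge\ \tfrac12(2\Gamma m)^{-4}\|s\|^2 .$$

Take $U=U_0/\sqrt{12\Gamma m}$. The resulting constant is $\frac1{384}(\Gamma m)^{-5}\ge(4\Gamma m)^{-5}=\sigma$. ∎

## 5 Exact Solutions of Logarithmic Rank

We return to $(\mathrm{FP}_d)$, with the normalization of Section 2. A small residual can be absorbed by $C_Y$ in the directions where that cone is thick. The next lemma shows that the remaining directions behave like well-conditioned equations.

We use John's theorem [11]. It states that a compact convex set $\mathcal K$ of dimension at most $m$ satisfies $y^0+\mathcal E\subset\mathcal K\subset y^0+m\mathcal E$ for some point $y^0$ and some, possibly degenerate, ellipsoid $\mathcal E$ centered at the origin.

**Lemma 5.1** *Let $\delta=\rho/(4m)$. There are a subspace $S\subset Y$ and a point $y^0\in C_Y$ with $\|y^0\|\le2$ such that:*

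*(i) $y^0+\eta\in C_Y$ whenever $\eta\in S^\perp$ and $\|\eta\|\le\delta$;*

*(ii) $\|M^ts\|\ge\frac\rho2\|s\|$ for all $s\in S$.*

**Proof:** Apply John's theorem to $\mathcal K=\{y\in C_Y\mid\|y\|\le2\}$. Let $S^\perp$ be the span of the principal semi-axes of $\mathcal E$ of length at least $\delta$. Then (i) holds.

Let $s\in S$ be a unit vector. Since $0\in\mathcal K$, we have $\mathcal K\subset\mathcal K-\mathcal K\subset2m\mathcal E$. Hence $s^ty\le2m\delta=\rho/2$ for all $y\in\mathcal K$. By Proposition 2.1, $\rho s=Mz+y$ for some $z\succeq0$ of unit trace and some $y\in C_Y$. Here $\|y\|\le\rho+1\le2$, so $y\in\mathcal K$. Thus $\|M^ts\|\ge s^tMz=\rho-s^ty\ge\rho/2$. ∎

**Theorem 5.1** *There is an absolute constant $c$ with the following property. Let $S^{k\times k}$ carry the trace norm, and let $C_Y$ be any closed convex cone in a Euclidean space of dimension $m$. If Assumptions 1 and 2 hold, then $(\mathrm{FP}_d)$ has a solution $x$ with*

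$$\operatorname{rank}x\le c\,\mathcal C(d)^2\ln(2m)\qquad\text{and}\qquad\operatorname{tr}x\le\frac{10\|b\|}{\rho(d)}.$$

**Proof:** Put $\hat b=b/\|b\|$. It suffices to find $z\succeq0$ and $y\in C_Y$ with

$$Mz+y=\hat b,\qquad\operatorname{rank}z=O(\rho^{-2}\ln(2m)),\qquad\operatorname{tr}z\le10/\rho. \tag{12}$$

The theorem then follows by applying Remark 2.1 to $\|b\|z$ and $\|b\|y$.

First suppose that $m\le1/\rho$. By Proposition 2.1, $\rho\hat b=Mz+y$ with $z\succeq0$ of unit trace and $y\in C_Y$. The point $Mz$ is a convex combination of points $M(uu^t)$ with $\|u\|=1$. By Carathéodory's theorem, we may take $\operatorname{rank}z\le m+1\le2/\rho$. Dividing by $\rho$ gives (12).

Now suppose that $m>1/\rho$. Take $S$, $y^0$ and $\delta$ from Lemma 5.1. Apply Theorem 4.1 to $T(s)=M^ts$ on $S$, with $\gamma=\rho/2$ and $k+1$ in place of $k$. This gives a number $\sigma\le1$ and a matrix $U$ with $O(\rho^{-2}\ln(2m))$ columns.

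*The approximate solution.* The vector $g=\hat b-M(UU^t)-y^0$ has norm at most $4$. Apply Lemma 3.1 to $g$ with

$$r=\left\lceil\frac2{\rho^2}\ln\frac{16}{\delta\sigma}\right\rceil.$$

Since $1/\rho<m$, the quantity $1/(\delta\sigma)$ is bounded by a fixed polynomial in $m$. So $r=O(\rho^{-2}\ln(2m))$. We obtain $z^1\succeq0$, of rank at most $r$ and trace at most $8/\rho$, and $y^1\in C_Y$, such that

$$v=g-Mz^1-y^1\qquad\text{satisfies}\qquad\|v\|\le\delta\sigma/4 .$$

*Removing the residual in $S$.* Let $P$ be the orthogonal projection onto $S$. For matrices $\Delta$ of the same size as $U$, with the Frobenius norm, define

$$\mathcal L\Delta=PM(U\Delta^t+\Delta U^t)\in S .$$

The adjoint of $\mathcal L$ is $s\mapsto2T(s)U$. By Theorem 4.1, $\mathcal L$ therefore has a linear right inverse $\mathcal L^+$ of norm at most $1/(2\sqrt\sigma)$.

Put $\tau=\|v\|/\sqrt\sigma$, and note that $\tau^2\le\|v\|\le\tau\le\delta/4$. Consider the continuous map

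$$\Phi(\Delta)=\mathcal L^+P\big(v-M(\Delta\Delta^t)\big).$$

If $\|\Delta\|_F\le\tau$, then $\|\Phi(\Delta)\|_F\le(\|v\|+\tau^2)/(2\sqrt\sigma)\le\tau$. By Brouwer's theorem, $\Phi$ has a fixed point $\Delta$ with $\|\Delta\|_F\le\tau$. Applying $\mathcal L$ to the equation $\Delta=\Phi(\Delta)$ shows that

$$\eta=v-M(U\Delta^t+\Delta U^t+\Delta\Delta^t)$$

lies in $S^\perp$.

*Removing the residual in $S^\perp$.* We have $\|\eta\|\le\|v\|+2\tau+\tau^2\le4\tau\le\delta$. By Lemma 5.1, $y^0+\eta\in C_Y$. Set

$$z=z^1+(U+\Delta)(U+\Delta)^t,\qquad y=y^1+y^0+\eta\in C_Y .$$

Then

$$Mz+y=Mz^1+y^1+v+M(UU^t)+y^0=\hat b .$$

The rank of $z$ is at most $r$ plus the number of columns of $U$. Finally, $\operatorname{tr}z\le8/\rho+(1+\tau)^2\le10/\rho$. This proves (12). ∎

## 6 Discussion

**Sharpness of the Rank Bound.** Let $r^*(\kappa,m)$ be the least integer such that every feasible instance with $\mathcal C(d)\le\kappa$ and $\dim Y\le m$ has a solution of at most that rank. For $\kappa>1$ and $m\ge e^2\kappa^4$, Theorems 3.2 and 5.1 give

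$$\frac{(\kappa^2-1)\ln m}{4\ln(e\kappa^2)}\ \le\ r^*(\kappa,m)\ \le\ c\,\kappa^2\ln(2m).$$

Thus $r^*(\kappa,m)=\Theta(\ln m)$ for each fixed $\kappa>1$, and the exponent $2$ in the upper bound cannot be lowered. We do not know which side is correct about the remaining factor $\ln\kappa$.

Counting parameters would not have predicted the logarithm. In Lemma 3.2 we have $k\ge(p/n)\dim Y$, so for large $p$ the matrices of rank $O(n/p)$ already have more degrees of freedom than there are equations. Nevertheless, every solution has rank greater than $n-p$.

**Comparison with the Barvinok–Pataki Bound.** For equations, Theorem 5.1 improves on $\sqrt{2m}$ when $\mathcal C(d)$ is below a small multiple of $m^{1/4}/\sqrt{\ln m}$. Our constants are large and have not been optimized. A small condition number is also a real restriction: when $C_Y=\{0\}$, Lemma 4.1 applied to $M^t$ gives $m\le16\,\mathcal C(d)^2(k+1)$.

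Rank is unaffected by a change of inner product on $Y$ or by a congruence transformation of $x$. In the rank bound, $\mathcal C(d)$ may therefore be replaced by its infimum over these changes.

**Consequences for Algorithm CLS.** Consider any method that starts at $x=0$ and raises the rank of a positive semi-definite iterate by at most one per iteration. This includes algorithm CLS when its conic section problems are solved by eigenvectors. It also includes variants that re-optimize freely over matrices of the current rank.

For $\kappa\ge2$, Theorem 3.1 shows that such a method needs at least $\kappa^2\ln(\|b\|/\epsilon)$ iterations on some instance with $\mathcal C(d)\le\kappa$, in sufficiently large dimensions. When $\epsilon\le\|b\|/\kappa$, the dimension-independent bound (2) of Epelman and Freund is therefore optimal within this class, up to a constant factor.

**The Nonnegative Orthant.** Lemma 3.1 holds for $R^n_+$ with the $L_1$ norm, with the number of nonzero components in place of rank. Theorem 5.1 does not. Let $C_Y=\{0\}$, and let the columns of $A$ form a finite $\frac12$-net of the unit sphere of $R^m$. Then $\mathcal C(d)\le2$ for every unit vector $b$, yet a generic $b$ requires $m$ columns. The proof in Section 5 relies on the fact that the extreme rays of the semi-definite cone can be moved continuously.

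**Computing the Solution.** Theorem 5.1 is an existence result, and we claim no bound on running time. The proof of Lemma 4.2 uses only the first- and second-order conditions at the maximizer of $F$. Whether this leads to an elementary algorithm for exact solutions of logarithmic rank is left open.

## References

[1] I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.

[2] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, 13:189–202, 1995.

[3] A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119, 2021.

[4] M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Transactions of the American Mathematical Society*, 351:1257–1275, 1999.

[5] G.B. Dantzig. Converting a converging algorithm into a polynomially bounded algorithm. Technical Report SOL 91-5, Stanford University, 1991.

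[6] H. Derksen and V. Makam. On non-commutative rank and tensor rank. arXiv:1606.06701, 2016.

[7] M. Epelman and R.M. Freund. Condition number complexity of an elementary algorithm for resolving a conic linear system. Working Paper 3942-97-MSA, Sloan School of Management, M.I.T., 1997.

[8] M. Epelman and R.M. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Mathematical Programming*, 88(3):451–485, 2000.

[9] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16, 1962.

[10] R.M. Freund and J.R. Vera. Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. *Mathematical Programming*, 86:225–260, 1999.

[11] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, New York, 1948.

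[12] E. Hazan. Sparse approximate solutions to semidefinite programs. In *LATIN 2008: Theoretical Informatics*, pages 306–316. Springer, 2008.

[13] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34(6):2315–2331, 2006.

[14] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41(12):3397–3415, 1993.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

[16] J. Renegar. Linear programming, complexity theory, and elementary functional analysis. *Mathematical Programming*, 70(3):279–351, 1995.

[17] A.M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4):910–920, 2008.
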